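# MILDLY PROFIT TAKING PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

A portfolio is mildly profit taking if it answers a price move by selling shares of the best performing stock, but never so many that the weight of that stock falls. Jamshidian (1992) observed such behavior in the continuous-time universal portfolio of two stocks. For any number of stocks with constant nondegenerate covariances, it is shown to hold at all horizons if and only if the variances of the log price ratios are the effective resistances of an electrical network. Strict triangle inequalities among these variances suffice up to an explicit horizon that does not involve the number of stocks.

With three or more stocks the property singles out Cover's uniform prior. Consider the long-only portfolios whose wealth is a continuous function of current prices and realized covariances, which attain the growth rate of the best constant rebalanced portfolio in weakly regular models, and which are mildly profit taking whenever the stocks are uncorrelated. None of them beats the universal portfolio by more than a constant factor. Each of them, other than the universal portfolio, is asymptotically strictly worse in a model where the universal portfolio has its slowest rate. With four or more stocks, those that are mildly profit taking for every network are exactly the mixtures whose prior density is a product of log-concave functions.

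KEY WORDS: universal portfolio, profit taking, effective resistance, negative correlation, log-concavity, path independence

## 1. INTRODUCTION

Jamshidian (1992) carries the universal portfolio of Cover (1991) into continuous time and finds that its wealth depends only on current prices and realized covariances. This lets him describe how it trades. With two stocks, it holds fewer shares of the one that has done better, and yet gives that stock the larger weight. He calls this "mildly profit taking." The portfolio thus lies between buy-and-hold, which sells none of the winner, and constant rebalancing, which sells enough to restore the old weight.

Later work has mostly concerned growth. Cover and Ordentlich (1996) halve the worst-case exponent by replacing the uniform prior with a Dirichlet prior, and Ordentlich and Cover (1998) show that the new exponent is optimal. Cuchiero, Schachermayer, and Wong (2019) and Zhang, Wang, Zhao, and Jamieson (2026) enlarge the benchmark. We know of no study of the trading property beyond two stocks. Two questions arise: does it survive, and is it compatible with the improved exponents?

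The first answer depends on the market. Regard the realized variance $\Gamma_{ij}$ of $\log(S_i/S_j)$ as a distance between stocks $i$ and $j$. The universal portfolio can be mildly profit taking only if these distances obey the triangle inequality. Strict triangle inequalities are sufficient at short horizons. For constant nondegenerate covariances, the property holds at all horizons precisely when the distances are effective resistances.

The second answer is negative as soon as there are three stocks. Suppose a prior has full support and gives a mildly profit taking portfolio in every market of uncorrelated stocks. With no further assumption, we show that it has a bounded density. Its worst-case performance against the best constant rebalanced portfolio is therefore no better than order $t^{-(m-1)}$ for $m$ stocks, although other priors achieve $t^{-(m-1)/2}$. Moreover, the uniform prior alone has the best worst-case constant. Cover's original portfolio is in this sense the unique optimum of the class.

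The smallest interesting market consists of cash and two stocks, with constant volatilities $0<\sigma_1\le\sigma_2$ and correlation $|\rho|<1$. Here the universal portfolio is mildly profit taking at all times if

$$0\le\rho\le\sigma_1/\sigma_2,$$

and at no positive time otherwise. With four stocks a third behavior appears, in which the property holds for a while and is eventually lost for good.

The analysis is one of negative correlation for a Gaussian law restricted to a simplex. For uncorrelated stocks and the uniform prior, the required inequality follows from Efron (1965) and Joag-Dev and Proschan (1983). Karlin and Rinott (1980) study the relevant four-point inequalities, and Kahn and Neiman (2012) treat a related discrete problem. The correspondence between networks and simplices without obtuse dihedral angles is due to Fiedler (2011). The role of Laplacians in deterministic quadratic problems with substitutes is familiar from Murota (2003). Other borrowed devices are credited where they are used.

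## 2. DEFINITIONS AND STATEMENTS OF MAIN RESULTS

We use the model of Jamshidian (1992). There are $m\ge2$ stocks with

$$\frac{dS_i}{S_i}=\mu_i(t)\,dt+\sum_j\sigma_{ij}(t)\,dz_j,\qquad S_i(0)=1.$$

Let $A=\{b\in\mathbb R^m:\sum b_i=1\}$ and $B=\{b\in A:b_i\ge0\}$. The simplex $B$ has vertices $e_i$ and relative interior $B^\circ$. Lebesgue measure $db$ on $A$ is normalized to give $B$ mass 1. A *rebalanced portfolio* has weights $b(t)\in B$ and wealth satisfying $dW/W=\sum b_i\,dS_i/S_i$, with $W(0)=1$.

Put $x_i=\log S_i$, $\Lambda(t)=\int_0^t\sigma\sigma^{\mathrm t}\,ds$, and

$$\Gamma_{ij}=\Lambda_{ii}+\Lambda_{jj}-2\Lambda_{ij}.$$

The letter $\Gamma$ always denotes a matrix obtained in this way from a positive semidefinite $\Lambda$. By Itô's lemma, the constant rebalanced wealth with weight $b$ is $e^{Q(b)}$, where

$$Q(b)=Q(b;x,\Gamma)=x^{\mathrm t}b+\tfrac14b^{\mathrm t}\Gamma b$$

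is evaluated at $x(t),\Gamma(t)$. If we eliminate $b_k$ and write $b'$ for the other coordinates, then

$$Q=x_k-\lambda^{\mathrm t}b'-\tfrac12b'^{\mathrm t}V^kb',\qquad \lambda_i=x_k-x_i-\tfrac12\Gamma_{ik},\qquad V^k_{ij}=\tfrac12(\Gamma_{ik}+\Gamma_{jk}-\Gamma_{ij}).\tag{2.1}$$

Call $\Gamma$ *nondegenerate* if $V^k$ is positive definite, a condition independent of $k$. Then $Q$ has a unique maximizer $b^*(x,\Gamma)$ in $B$. The *target optimal wealth* is $W^*=\max_Be^Q$.

In Jamshidian's *weakly regular* models, $x(t)/t$ and $\Gamma(t)/t$ converge in probability to constants $\eta^\infty$ and $\Gamma^\infty$, with $\Gamma^\infty$ nondegenerate. We use no other feature of that definition, and we put $b^\infty=b^*(\eta^\infty,\Gamma^\infty)$. A *geometric Wiener model* has constant $\mu$ and $\sigma$.

A probability measure $\pi$ on $B$, the *prior*, defines a rebalanced portfolio called its *mixture*. Set

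$$W_\pi=\int e^Q\,d\pi,\qquad \nu(db)=\frac{e^{Q(b)}\pi(db)}{W_\pi},\qquad b^\pi=\int b\,d\nu,\qquad N_i=\int b_ie^{Q(b)-x_i}\,\pi(db).\tag{2.2}$$

The mixture has wealth $W_\pi$ and weights $b^\pi$, and it holds $N_i$ shares of stock $i$. The *universal portfolio*, with wealth $\hat W$, has $\pi(db)=db$. Mixtures are the only portfolios whose wealth is, in all models, one continuous function of $x$ and $\Gamma$ (Proposition 4.2).

We use Laplace's principle in the following form. Suppose that $\pi$ has support $B$, that $t_n\to\infty$, and that $(x_n,\Gamma_n)\to(x,\Gamma)$ with $\Gamma$ nondegenerate. Then, at the arguments $(t_nx_n,t_n\Gamma_n)$,

$$t_n^{-1}\log(W_\pi/W^*)\to0,\qquad \nu\to\delta_{b^*(x,\Gamma)}\ \text{ weakly}.\tag{2.3}$$

Call a mixture *consistent* if $t^{-1}\log(W_\pi(t)/W^*(t))\to0$ in probability in every weakly regular model. This holds if and only if $\pi$ has support $B$. Indeed, a smaller support omits some $b\in B^\circ$. The mixture then falls behind exponentially in a geometric Wiener model with $\eta^\infty=-\Gamma^\infty b/2$, for which $b^\infty=b$.

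A mixture is *mildly profit taking at* $\Gamma$ if, for all $x,\Delta\in\mathbb R^m$ and every $i$ with $\Delta_i=\max_j\Delta_j$,

$$N_i(x+\Delta,\Gamma)\le N_i(x,\Gamma),\qquad b_i^\pi(x+\Delta,\Gamma)\ge b_i^\pi(x,\Gamma).\tag{2.4}$$

This is the monotone form of the observation in Section 4.5 of Jamshidian (1992). Holding $\Gamma$ fixed isolates the response to price shocks, since $\Gamma(t)$ has finite variation.

**PROPOSITION 2.1.** *A mixture is mildly profit taking at $\Gamma$ if and only if $C_{ij}\equiv\operatorname{cov}_\nu(b_i,b_j)\le0$ for all $x$ and all $i\ne j$.*

*Proof.* The first inequality in (2.4) always holds, by (2.2) and $\Delta^{\mathrm t}b\le\Delta_i$. Next, $\partial b_i^\pi/\partial x_j=C_{ij}$, and the rows of $C$ sum to zero. So the derivative of $b_i^\pi$ along $\Delta$ is $\sum_{j\ne i}C_{ij}(\Delta_j-\Delta_i)$, which proves sufficiency. For necessity take $\Delta=-he_j$ and let $h\downarrow0$. □

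In particular, every mixture of two stocks is mildly profit taking.

For nondegenerate $\Gamma$, the function $\exp(v^{\mathrm t}\Gamma v/4)$ is proportional to a normal density on $\{v:\sum v_i=0\}$. Let $L$ be its covariance matrix. The rows of $L$ sum to zero, deleting row and column $k$ leaves $(V^k)^{-1}$, and

$$L\Gamma v=-2v\qquad\left(\textstyle\sum v_i=0\right).\tag{2.5}$$

Call $\Gamma$ a *resistance matrix* if it is nondegenerate and $L_{ij}\le0$ for all $i\ne j$. Then $L$ is the Laplacian of a connected network with conductances $c_{ij}=-L_{ij}$, and $\Gamma_{ik}=V^k_{ii}$ is the effective resistance between $i$ and $k$. Every connected network arises in this way.

**THEOREM 2.1.** *For nondegenerate $\Gamma$ the following are equivalent.*

(a) *$\Gamma$ is a resistance matrix.*

(b) *The universal portfolio is mildly profit taking at $t\Gamma$ for every $t>0$.*

(c) *Some consistent mixture is mildly profit taking at $t_n\Gamma_n$ for some sequences $t_n\to\infty$ and $\Gamma_n\to\Gamma$.*

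(d) *$b_i^*(x+\Delta,\Gamma)\ge b_i^*(x,\Gamma)$ for all $x$, whenever $\Delta_i=\max_j\Delta_j$.*

Less is needed when the realized variances are small. For $m\ge3$ set

$$D=\max\Gamma_{ij},\qquad \kappa=\min(\Gamma_{ik}+\Gamma_{kj}-\Gamma_{ij}),$$

where the minimum is over distinct $i,j,k$.

**THEOREM 2.2.** *Let $m\ge3$.*

(a) *If $\kappa<0$, the universal portfolio is not mildly profit taking at $\Gamma$.*

(b) *If $D\le2/5$ and $\kappa\ge D^2/2$, it is mildly profit taking at $\Gamma$.*

**COROLLARY 2.1.** *Consider a geometric Wiener model with $m\ge3$ and $\Gamma(t)=t\Gamma$, where $\Gamma$ is nondegenerate. If $\kappa<0$, the universal portfolio is mildly profit taking at no positive time. If $\kappa>0$, it is so whenever*

$$t\le\min\left(\frac{2}{5D},\frac{2\kappa}{D^2}\right).$$

*It is so at all times if $\Gamma$ is a resistance matrix, and otherwise it fails to be so at all sufficiently large times.*

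We now vary the prior. Call $\Gamma$ *uncorrelated* if $\Gamma_{ij}=q_i+q_j$ for $i\ne j$, with all $q_i>0$. Such a matrix is a resistance matrix. Indeed, with $w_i=1/q_i$,

$$L=\operatorname{diag}(w)-ww^{\mathrm t}\Big/\sum w_i.\tag{2.6}$$

The universal portfolio therefore satisfies the hypothesis of the next theorem.

**THEOREM 2.3.** *Let $m\ge3$. Suppose the mixture with prior $\pi$ is consistent and is mildly profit taking at every uncorrelated $\Gamma$.*

(a) *$\pi$ has a bounded density with respect to $db$. Hence there is a constant $K$ such that $W_\pi(t)\le K\hat W(t)$ in every model and at every time.*

(b) *There are constants $\theta_1,\dots,\theta_m\ge0$ such that $W_\pi(t)/\hat W(t)\to\theta_k$ in probability in every weakly regular model with $b^\infty=e_k$. Unless $\pi$ is uniform,*

$$\theta_1\theta_2\cdots\theta_m<1.$$

Recall that a weakly regular model is *stable* if the zero coordinates of $b^\infty$ have positive Lagrange multipliers. Suppose there are $n$ such coordinates. By Theorems 2.4–2.6 of Jamshidian (1992), $t^{(m+n-1)/2}\hat W/W^*$ converges in probability to a positive constant. By his equation (4.5), the generalized universal portfolio, which also puts mass on the faces of $B$, has the exponent $(m-n-1)/2$ instead. The slowest rate of the universal portfolio occurs at $n=m-1$, which is the case covered by part (b).

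**COROLLARY 2.2.** *For $m\ge3$, no mixture as in Theorem 2.3 improves the exponent of the universal portfolio in any stable model. If such a mixture is not the universal portfolio, then in any stable model with $n=m-1$ the stocks can be renumbered so that $W_\pi/\hat W$ converges in probability to a constant below 1.*

Asking for mild profit taking in every network determines the priors completely.

**THEOREM 2.4.** *Let $m\ge4$. A consistent mixture is mildly profit taking at every resistance matrix if and only if*

$$\pi(db)=f_1(b_1)\cdots f_m(b_m)\,db,\tag{2.7}$$

*with each $f_i$ positive and log-concave on $(0,1)$.*

## 3. PROOFS OF THE MAIN RESULTS

We begin with the sufficiency statements of Theorems 2.1 and 2.4. The proof couples two reversible processes, a method that Liggett (2000) applies to discrete versions of Efron's theorem.

**LEMMA 3.1.** *For every $m\ge2$, a prior of the form (2.7) gives a mixture that is mildly profit taking at every resistance matrix.*

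*Proof.* Put $U_l=-\log f_l$ on $(0,1)$, and extend it to a lower semicontinuous convex function that is infinite off $[0,1]$. For a suitable $a\in A$, the measure $\nu$ equals

$$\nu_a(db)\propto\exp\Big(-\sum U_l(b_l)\Big)\,\mathcal N(a,L)(db).$$

Each $U_l$ is bounded below and is the increasing limit of its Moreau envelopes. By dominated convergence, it suffices to prove $\operatorname{cov}(b_i,b_j)\le0$ when the $U_l$ are convex, bounded below, and have Lipschitz derivatives on $\mathbb R$. The formula then defines $\nu_a$ for every $a\in\mathbb R^m$, on the hyperplane $\sum b_l=\sum a_l$.

We claim that each coordinate of the mean of $\nu_a$ is nondecreasing in $a$. By (2.5), $\nu_a$ is stationary for the Langevin equation

$$db=\big(a-b-LU'(b)\big)\,d\tau+(2L)^{1/2}dz,\qquad U'(b)=(U_l'(b_l))_l.$$

Let $a\le\tilde a$ coordinatewise, and run stationary solutions $b,\tilde b$ with the same Brownian motion. Put

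$$v=b-\tilde b,\qquad g=U'(b)-U'(\tilde b),\qquad P=\{l:v_l>0\}.$$

Convexity gives $g_l\ge0$ on $P$ and $g_l\le0$ off $P$. Hence

$$\sum_{l\in P}(Lg)_l=\sum_{l\in P,\ k\notin P}c_{lk}(g_l-g_k)\ge0.$$

Since $\dot v=a-\tilde a-v-Lg$, we get $\frac d{d\tau}\sum v_l^+\le-\sum v_l^+$ almost everywhere. So $E[v_l^+]\to0$ as $\tau\to\infty$. But $E[v_l]$ is constant, so it is nonpositive, and the claim follows.

Now fix $a$ and $i\ne j$. The regression $\psi(s)=E[b_j\mid b_i=s]$ does not depend on $U_i$. Replace $U_i$ by $(b_i-s)^2/2\varepsilon$, and let $\psi_\varepsilon(s)$ be the resulting mean of $b_j$. Raising $s$ has the same effect on the law of $b_j$ as lowering $a_i$ by the same amount. Thus $\psi_\varepsilon$ is nonincreasing.

Let $q>0$ be the density of $b_i$ when $U_i=0$, and let $\varphi_\varepsilon$ be the centered normal density of variance $\varepsilon$. Then

$$\psi_\varepsilon=\frac{(q\psi)*\varphi_\varepsilon}{q*\varphi_\varepsilon}\to\psi\quad\text{almost everywhere}.$$

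So $\psi$ is nonincreasing off a null set, and $\operatorname{cov}(b_i,b_j)=\operatorname{cov}(b_i,\psi(b_i))\le0$. □

*Proof of Theorem 2.1.* Positive multiples of a resistance matrix are resistance matrices, so Lemma 3.1 gives (a)⇒(b). Clearly (b)⇒(c). By (2.3), $b^\pi(t_nx,t_n\Gamma_n)\to b^*(x,\Gamma)$ for every $x$, which gives (c)⇒(d).

Finally, take $b\in B^\circ$ and $x=-\Gamma b/2$. For small $\Delta$, the first-order conditions give $b^*(x+\Delta,\Gamma)=b+L\Delta$. With $\Delta=-he_j$, (d) yields $L_{ij}\le0$ for $i\ne j$. □

The next lemma is the standard consequence of the reverse rule inequality.

**LEMMA 3.2.** *Let $\phi(s,u)$ be a positive continuous probability density on the triangle $s,u>0$, $s+u<1$. If $\partial_s\partial_u\log\phi\le0$ in the sense of distributions, then $\operatorname{cov}(s,u)\le0$.*

*Proof.* Extend $\phi$ by zero. For $0<s<s'$ and $0<u<u'$,

$$\phi(s,u)\phi(s',u')-\phi(s',u)\phi(s,u')\le0,$$

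because either the whole rectangle lies in the triangle or $\phi(s',u')=0$. Multiplying by $(s'-s)(u'-u)$ and integrating over this region gives the covariance. □

*Proof of Theorem 2.2.* (a) Choose distinct $i,j,k$ with $V^k_{ij}<0$, and write $V=V^k$. Choose $x$ so that every $\lambda_l$ in (2.1) equals a large number $R$. Let $P$ be the law of $m-1$ independent standard exponential variables. Under $\nu$, the density of $y=Rb'$ with respect to $P$ is proportional to

$$e^{-y^{\mathrm t}Vy/2R^2}\,1\Big\{\sum y_l\le R\Big\}=1-\frac{y^{\mathrm t}Vy}{2R^2}+O(R^{-4}),$$

with the error measured in $L^2(P)$. Hence $E_\nu[y_l-1]=O(R^{-2})$. Also $E_P[(y_i-1)(y_j-1)\,y^{\mathrm t}Vy]=2V_{ij}$. Therefore

$$\operatorname{cov}_\nu(y_i,y_j)=-V_{ij}R^{-2}+O(R^{-4}),$$

which is positive for large $R$.

(b) Fix $x$ and $i\ne j$, and let $\phi$ be the density of $(b_i,b_j)$ under $\nu$. We verify the condition of Lemma 3.2 at a given point $(s,u)$. If $m=3$, then $\partial_s\partial_u\log\phi=-V^k_{ij}\le0$, where $k$ is the third index. So assume $m\ge4$.

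Choose $k\notin\{i,j\}$ to maximize $\tilde x_k=x_k+(\Gamma_{ik}s+\Gamma_{jk}u)/2$, and keep $k$ fixed when differentiating. Write $V=V^k$. Its entries lie in $[0,D]$, and $V_{ij}\ge D^2/4$. For $l\notin\{i,j,k\}$ set

$$y_l=b_l,\qquad\alpha_l=V_{il},\qquad\beta_l=V_{jl},\qquad\xi_l=\lambda_l+\alpha_ls+\beta_lu.$$

Let $V_0$ be the block of $V$ with these indices, and put $r=1-s-u$. At the given point,

$$\xi_l=\tilde x_k-\tilde x_l-r\Gamma_{kl}/2\ge-D/2.\tag{3.1}$$

Up to functions of $s$ alone or $u$ alone, $\log\phi$ equals $-V_{ij}su+\log H(r,\xi)$, where

$$H(r,\xi)=\int_{y\ge0,\ \sum y_l\le r}\exp\big(-\xi^{\mathrm t}y-\tfrac12y^{\mathrm t}V_0y\big)\,dy.$$

Take moments under the normalized integrand, and take $r$-derivatives at fixed $\xi$. Then

$$\partial_s\partial_u\log\phi=-V_{ij}+\operatorname{cov}(\alpha^{\mathrm t}y,\beta^{\mathrm t}y)+\partial_rE[(\alpha+\beta)^{\mathrm t}y]+\partial_r^2\log H.\tag{3.2}$$

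Both $\alpha^{\mathrm t}y$ and $\beta^{\mathrm t}y$ lie in $[0,D]$, so their covariance is at most $D^2/4$. Put $h=\partial_rH$ and $\rho=h/H$. With $Y=(\alpha+\beta)^{\mathrm t}y$,

$$\partial_rE[Y]=\rho\Big(E\big[Y\,\big|\,\textstyle\sum y_l=r\big]-E[Y]\Big)\le2D\rho.$$

It remains to bound $\partial_r^2\log H=-\rho(\rho-h'/h)$. Let $\tilde H,\tilde h,\tilde\rho$ be the same quantities with every $\xi_l$ increased by $D/2$. Substitute $y_l=e^{\zeta_l}$, as Cordero-Erausquin, Fradelizi, and Maurey (2004) do for unconditional measures. By (3.1) and the nonnegativity of the entries of $V_0$, the new integrand is jointly log-concave in $(\zeta,\log r)$. This includes the Jacobian and the indicator of the domain.

Marginals of log-concave functions are log-concave (Prékopa 1973). So $\log\tilde H$ is concave in $\log r$, which says that $\tilde\rho-\tilde h'/\tilde h\ge1/r$. Since $h(r)=e^{Dr/2}\tilde h(r)$ for all $r$, we have $h'/h=\tilde h'/\tilde h+D/2$ and $\rho\ge\tilde\rho$. Thus

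$$\rho-h'/h\ge1/r-D/2\ge1-D/2.$$

The right side of (3.2) is therefore at most

$$-V_{ij}+D^2/4-\rho\,(1-5D/2)\le0.\qquad\square$$

We turn to general priors. Write $\partial_{ik}$ for the derivative on $A$ in the direction $e_i-e_k$. For distinct $i,j,k$,

$$\partial_{ik}^2=\partial_{ik}\partial_{jk}+\partial_{ki}\partial_{ji}.\tag{3.3}$$

**LEMMA 3.3.** *Let $L$ and $\Gamma$ belong to a tree on $m\ge3$ stocks with unit conductances. Let $i\ne j$ be leaves, with neighbors $k$ and $l$, possibly equal. Let $p_\varepsilon$ be the density on $A$ of $\pi*\mathcal N(0,\varepsilon L)$. If the mixture is mildly profit taking at $\Gamma/\varepsilon$, then*

$$\partial_{ik}\partial_{jl}\log p_\varepsilon\le0.$$

*Proof.* Up to a constant factor,

$$p_\varepsilon(y)=e^{y^{\mathrm t}\Gamma y/4\varepsilon}\,W_\pi(-\Gamma y/2\varepsilon,\ \Gamma/\varepsilon).$$

By (2.5), $-\Gamma Le_i/2$ differs from $e_i$ by a multiple of $(1,\dots,1)^{\mathrm t}$. So the mixed derivative of $\log p_\varepsilon$ along $Le_i$ and $Le_j$ is $C_{ij}/\varepsilon^2-L_{ij}/\varepsilon$. Here $Le_i=e_i-e_k$, $Le_j=e_j-e_l$, and $L_{ij}=0$. □

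Let $p_\varepsilon^k$ denote this density for the star with center $k$. Its resistance matrix is $\Gamma_{ij}=q_i+q_j$ with $q_k=0$ and all other $q_i=1$, so it is a limit of uncorrelated matrices. Since $C$ is continuous in $\Gamma$, Lemma 3.3 applies under the hypothesis of Theorem 2.3. Integrating over a parallelogram gives

$$p_\varepsilon^k(y)\,p_\varepsilon^k(y+u+v)\le p_\varepsilon^k(y+u)\,p_\varepsilon^k(y+v).\tag{3.4}$$

Here $u$ and $v$ are combinations of the vectors $e_i-e_k$ over disjoint sets of indices $i$, and all coefficients in both have the same sign.

A single star is compatible with singular priors. The next lemma shows that the stars together are not. Write $\asymp$ for comparability up to positive constants.

**LEMMA 3.4.** *Under the hypothesis of Theorem 2.3, $\pi\asymp db$ in a neighborhood of each point of $B^\circ$.*

*Proof.* Fix the point and two indices $i\ne k$. Use the coordinates $s=b_i$ and $z=(b_l)_{l\ne i,k}$. Choose open intervals $I^-<I<I^+$ and coordinatewise ordered open boxes $J^-<J<J^+$. Require that $I\times J$ contain the point and that all nine products lie in $B^\circ$.

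Write $p=p^k_\varepsilon$, and let a set in place of an argument denote integration over that set. Since $\pi$ has support $B$, there is a $\delta>0$ such that the nine integrals of $p$ lie in $[\delta,1]$ for small $\varepsilon$.

By (3.4), $p(s,z)p(s',z')\le p(s',z)p(s,z')$ when $s\le s'$ and $z\le z'$. Integration gives, for $(s,z)\in I\times J$,

$$\begin{aligned}
p(s,z)\,p(I^+,J^+)&\le p(I^+,z)\,p(s,J^+),\\
p(I^-,J^-)\,p(I^+,z)&\le p(I^+,J^-)\,p(I^-,z),\\
p(I^-,z)\,p(s,J^+)&\le p(s,z)\,p(I^-,J^+).
\end{aligned}$$

Thus $p(s,z)$ lies between $p(I^-,z)p(s,J^+)$ and $\delta^{-2}$ times this product. Consequently

$$p(s,z)p(s',z')\le\delta^{-4}p(s',z)p(s,z')\qquad(s,s'\in I;\ z,z'\in J),$$

now with no order restriction. This is an inequality between measures on the open set $(I\times J)^2$, so it survives the weak limit $\varepsilon\to0$. Exchanging $s$ and $s'$ gives the reverse comparison. Integrating out $(s',z')$ shows that

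$$\pi\asymp\alpha(ds)\,\omega(dz)\quad\text{on }I\times J,\tag{3.5}$$

where $\alpha$ and $\omega$ are the marginals of the restriction of $\pi$. Interchanging $i$ and $k$ likewise gives $\pi\asymp\alpha'(db_k)\,\omega'(dz)$ near the point. All four measures have full support on their domains.

Take a smaller neighborhood $I_0\times J_0$ on which both comparisons hold. Restrict $\pi$ to it and condition on $z$. Note that $b_k=\tau-s$, where $\tau=1-\sum z_l$. If $J_0$ is small enough, $\alpha'(\tau-I_0)$ is bounded away from zero. The two descriptions of the conditional law then give

$$\alpha(E)\asymp\alpha'(\tau-E)\qquad(E\subset I_0)$$

for almost every $z$, with constants independent of $E$ and $z$. These $z$ are dense in $J_0$. Since $m\ge3$, the corresponding $\tau$ are dense in an interval.

Using two such values $\tau,\tau'$ gives $\alpha(E+\tau'-\tau)\asymp\alpha(E)$ whenever both sets lie in $I_0$. So near the point, $\alpha$ is uniformly comparable with its translates by a dense set of small amounts. Testing against continuous functions extends this to all small translations. By (3.5), $\pi$ is locally comparable with its small translates along $e_i-e_k$.

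Apply this for each $i\ne k$ and compose the translations. We obtain $\eta>0$ such that $\pi(E+v)\asymp\pi(E)$ for all Borel sets $E$ near the point and all $v$ parallel to $A$ with $|v|<\eta$. Averaging over $v$ yields

$$\pi(E)\asymp\int_E\pi\{b:|b-y|<\eta\}\,dy.$$

The integrand is at most 1, and it is bounded away from zero because $\pi$ has support $B$. □

**LEMMA 3.5.** *Under the hypothesis of Theorem 2.3, $\pi(db)=p(b)\,db$ on $B$, where $p$ is bounded and is positive and continuous on $B^\circ$. The function $g=\log p$ is concave along every direction $e_i-e_k$. For distinct $i,j,k$, in the sense of distributions,*

$$\partial_{ik}\partial_{jk}\,g\le0.\tag{3.6}$$

*Proof.* By Lemma 3.4, $\pi$ has a density $p$ on $B^\circ$ whose logarithm is locally bounded. For any tree, $\log p_\varepsilon$ is then locally bounded on $B^\circ$, uniformly in small $\varepsilon$, and converges to $g$ almost everywhere. Hence

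$$\log p_\varepsilon\to g\quad\text{in }L^1_{\rm loc}(B^\circ).\tag{3.7}$$

Lemma 3.3 gives (3.6), and then (3.3) gives $\partial_{ik}^2g\le0$. The mollifications of $g$ are locally uniformly bounded and are concave along a basis of directions, so they are locally equi-Lipschitz. Thus $g$ has a continuous version with the stated concavity. For this version, (3.4) passes to the limit whenever its four points lie in $B^\circ$.

It remains to treat the boundary. Call $w\in B$ *good* if $\pi$ is dominated by a multiple of $db$ on a neighborhood of $w$ in $A$. Near a good point, every $p^k_\varepsilon$ is bounded uniformly in small $\varepsilon$. Conversely, such a bound for one $k$ makes the point good. Interior points are good, and we use induction on the size of $Z=\{i:w_i=0\}$.

If $Z=\{k\}$, choose distinct $i,j\ne k$ and put

$$u=h(e_k-e_i),\qquad v=h(e_k-e_j).$$

If $|Z|\ge2$, choose $k\notin Z$ and $i\in Z$, and put

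$$u=h(e_i-e_k),\qquad v=h\sum_{j\in Z\setminus\{i\}}(e_j-e_k).$$

In both cases, for small $h>0$, the point $w+u+v$ lies in $B^\circ$. The points $w+u$ and $w+v$ lie in $B$ and have fewer zero coordinates than $w$. For $y$ near $w$, the right side of (3.4) is therefore bounded, and $p^k_\varepsilon(y+u+v)$ is bounded away from zero. Hence $w$ is good. By compactness, $\pi\le K\,db$ on all of $B$. □

*Proof of Theorem 2.3.* Part (a) follows from Lemma 3.5.

For (b), we first show that $p$ has a limit at $e_k$. Use the coordinates $b'$ of (2.1), in which $e_k$ is the origin. Let $c=(1/m,\dots,1/m)$ and $M=\sup g-g(c)$. For $0<y<c$ and a set $P$ of indices, let $y^P$ be $y$ with its coordinates in $P$ raised to $1/m$. The limit of (3.4) gives

$$g(y)+g(c)\le g(y^P)+g(y^{P^c}),$$

and so $g(y^P)\ge g(y)-M$.

Now let $y\le z\le c$. Choose $P$ at random, including each $l$ independently with probability $(z_l-y_l)/(1/m-y_l)$, which is at most $mz_l$. Concavity in each coordinate gives

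$$g(z)\ge E[g(y^P)]\ge g(y)-M\operatorname{Prob}\{P\ne\emptyset\}\ge g(y)-Mm\sum z_l.$$

Take the upper limit as $y\to0$ and then the lower limit as $z\to0$. This shows that $\theta_k=\lim p(b)$ exists as $b\to e_k$ in $B^\circ$.

We have $W_\pi(t)/\hat W(t)=\int p\,d\hat\nu_t$, where $\hat\nu_t$ is the measure $\nu$ of the universal portfolio. If $b^\infty=e_k$, then (2.3) and the boundedness of $p$ show that this ratio tends to $\theta_k$ in probability.

For the last assertion we may assume that all $\theta_k>0$. Let $\bar b$ be the center of $B$, and for $0<\eta<1$ put $G(b)=g((1-\eta)b+\eta\bar b)$. We use the pipage argument of Ageev and Sviridenko (2004). If $b_i,b_j>0$, then $b$ lies between the two points obtained by giving all of $b_i+b_j$ to one of these two stocks. The function $G$ is concave on that segment. Induction on the number of positive coordinates gives $G(b)\ge\sum b_kG(e_k)$. Letting $\eta\to0$,

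$$\log p(b)\ge\sum b_k\log\theta_k\qquad(b\in B^\circ).$$

Integration and Jensen's inequality yield

$$\frac1m\sum\log\theta_k\le\int_B\log p\,db\le\log\int_Bp\,db=0.$$

The second inequality is strict unless $p\equiv1$. □

*Proof of Theorem 2.4.* Sufficiency is Lemma 3.1. Conversely, suppose the mixture is mildly profit taking at every resistance matrix, so that Lemma 3.5 applies.

For distinct $i,j,k,l$, take the path $i,k,l,j$ and attach all remaining stocks to $k$. Lemma 3.3 and (3.7) give $\partial_{ik}\partial_{jl}\,g\le0$. Interchanging $i$ and $k$ gives the opposite inequality. Hence

$$\partial_{ik}\partial_{jl}\,g=0\qquad(i,j,k,l\text{ distinct}).\tag{3.8}$$

Put $a_k=-\partial_{ik}\partial_{jk}\,g$, which is a nonnegative distribution by (3.6). Replacing $i$ by an index $i'\notin\{i,j,k\}$ changes it by $\partial_{ii'}\partial_{jk}\,g=0$. The same holds for $j$, so $a_k$ does not depend on the pair $i,j$.

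Given distinct $i,i'\ne k$, choose $j\notin\{i,i',k\}$, which is possible because $m\ge4$. Then (3.8) gives $\partial_{ii'}a_k=0$. The slices of $B^\circ$ on which $b_k$ is constant are convex, so $a_k$ is a nonnegative distribution in $b_k$ alone. Choose a concave function $g_k$ on $(0,1)$ with $g_k''=-a_k$.

Every operator $\partial_{ik}\partial_{jk}$ with $i,j,k$ distinct now annihilates $g-\sum g_l(b_l)$. By (3.3), so does every $\partial_{ik}^2$. The difference is therefore affine and can be absorbed into the $g_l$. This gives (2.7) with $f_l=e^{g_l}$. □

## 4. OTHER RESULTS

### 4.1. Examples

Suppose the stocks are the leaves of a tree of sectors and industries. Attach to the edges mutually orthogonal Itô martingales with positive, possibly stochastic, volatilities. Let the martingale part of $\log S_i$ be the sum along the path from the root to $i$.

Then $\Gamma_{ij}(t)$ is the effective resistance between $i$ and $j$ when each edge has its quadratic variation as its resistance. The internal nodes can be eliminated, because a Schur complement of a Laplacian is a Laplacian with the same effective resistances. So $\Gamma(t)$ is a resistance matrix, and the universal portfolio is mildly profit taking at every time, whatever the drifts.

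Unequal exposures to a common factor separate the two conditions on $\Gamma$.

**PROPOSITION 4.1.** *Let $m\ge3$ and $\Lambda=\operatorname{diag}(q)+\beta\beta^{\mathrm t}$, with all $q_k>0$. Put*

$$a_k=(\beta_{\max}-\beta_k)(\beta_k-\beta_{\min})/q_k.$$

*Then $\Gamma$ satisfies the triangle inequality if and only if $\max a_k\le1$. It is a resistance matrix if and only if $\sum a_k\le1$.*

*Proof.* For distinct indices, $V^k_{ij}=q_k+(\beta_i-\beta_k)(\beta_j-\beta_k)$, which gives the first statement.

Put $w_k=1/q_k$. Adding a constant to all $\beta_k$ does not change $\Gamma$, so assume $\sum w_k\beta_k=0$. The rank-one update of (2.6) gives, for $i\ne j$,

$$L_{ij}=-w_iw_j\left(\frac1{\sum w_k}+\frac{\beta_i\beta_j}{1+\sum w_k\beta_k^2}\right).$$

The bracket has the sign of $1+\sum_kw_k(\beta_k-\beta_i)(\beta_k-\beta_j)$. This is smallest when $\beta_i$ and $\beta_j$ are the two extreme exposures, where it equals $1-\sum a_k$. □

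For instance, take four stocks with annual values $q_k=0.04$ and $\beta=\sqrt{0.03}\,(-1,0,0,1)^{\mathrm t}$. Then $D=0.2$, $\kappa=0.02$, and $\sum a_k=3/2$. By Corollary 2.1, the universal portfolio is mildly profit taking throughout the first year, and at no sufficiently late time.

### 4.2. Path-Independent Portfolios

The restriction to mixtures loses nothing among portfolios that depend only on $x$ and $\Gamma$. The following is a portfolio version of the representation of positive solutions of the heat equation by Widder (1963). We include a direct proof.

**PROPOSITION 4.2.** *Let $F(x,\Gamma)$ be continuous. Suppose that $F(x(t),\Gamma(t))$ is the wealth of a rebalanced portfolio in every model with deterministic piecewise constant coefficients. Then $F=W_\pi$ for a probability measure $\pi$ on $B$.*

*Proof.* Use (2.1) with $k=m$, and write $F=e^{x_m}H(\lambda,V)$. Consider models with $\mu=0$ and $S_m\equiv1$. In these, $\lambda(t)$ is a Gaussian martingale with covariance $V(t)$, and every rebalanced wealth is a martingale.

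Fix a positive definite $V$ and an integer $T$ such that $TI-V$ is positive definite. Choose a model with $V(1)=V$ and $V(2)=TI$. Writing $\varphi(\cdot\,;V)$ for the centered normal density, we get, for almost every $\lambda$,

$$H(\lambda,V)=\int H(\xi,TI)\,\varphi(\xi-\lambda;TI-V)\,d\xi.$$

In the model $V(t)=tI$, let $\pi_T$ be the law of $-\lambda(T)/T$ under the probability whose density is the wealth at time $T$. The preceding formula becomes

$$H(\lambda,V)=\int K_T\,d\pi_T,\qquad K_T(y)=\frac{\varphi(Ty+\lambda;TI-V)}{\varphi(Ty;TI)}.$$

By Girsanov's theorem, under that probability $-\lambda(T)/T$ is the time average of the weights $b'(t)$ plus an $\mathcal N(0,I/T)$ vector. So each exponential moment of $\pi_T$ is bounded in $T$. A subsequence of the $\pi_T$ converges weakly to a probability measure $\pi$ on $B$, written in the coordinates $b'$.

Moreover, $K_T(y)\to\exp(-\lambda^{\mathrm t}y-\frac12y^{\mathrm t}Vy)$ locally uniformly, and $K_T(y)\le2e^{-\lambda^{\mathrm t}y}$ for large $T$. Hence $F=W_\pi$ for every positive definite $V$ and almost every $\lambda$. Continuity gives equality everywhere. □

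### 4.3. Particular Priors

Let $m\ge3$. A Dirichlet prior whose parameters are all at least 1 is mildly profit taking at every resistance matrix, by Lemma 3.1. If a parameter is below 1, the density is unbounded, and Theorem 2.3 shows that the property fails at some uncorrelated $\Gamma$. This includes the prior of Cover and Ordentlich (1996), whose parameters are $1/2$.

The same failure occurs for the generalized universal portfolio. It also occurs for any proper division of initial wealth between the universal portfolio and a buy-and-hold or constant rebalanced portfolio, since the prior then has atoms. Yet buy-and-hold and constant rebalanced portfolios are each mildly profit taking at every $\Gamma$. Thus the property is not preserved by pooling, and consistency cannot be dropped from Theorem 2.3.

### 4.4. Portfolios of Three Stocks

**PROPOSITION 4.3.** *Let $m=3$.*

(a) *The universal portfolio is mildly profit taking at $\Gamma$ if and only if $\Gamma$ satisfies the triangle inequality.*

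(b) *A consistent mixture is mildly profit taking at every such $\Gamma$ if and only if its prior has a density that is positive and continuous on $B^\circ$ and whose logarithm satisfies (3.6).*

*Proof.* Necessity follows from Theorem 2.2(a) and Lemma 3.5. For sufficiency, the logarithm of the density of $(b_i,b_j)$ under $\nu$ has mixed derivative $\partial_{ik}\partial_{jk}\,g-V^k_{ij}\le0$, so Lemma 3.2 applies. □

For cash and two stocks, the three numbers $V^k_{ij}/t$ are $\rho\sigma_1\sigma_2$, $\sigma_1^2-\rho\sigma_1\sigma_2$, and $\sigma_2^2-\rho\sigma_1\sigma_2$. This gives the criterion stated in the introduction.

## 5. CONCLUSION

Mild profit taking is automatic for mixtures of two stocks. With more stocks it restricts both the market and the prior. In nondegenerate geometric Wiener models, the universal portfolio needs the relative variances to form a metric if it is to have the property at any positive time. It keeps the property forever exactly when that metric is one of effective resistances, and outside that case no consistent mixture keeps it.

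With three or more stocks, any consistent prior that improves on the exponents of the universal portfolio gives up the property in some market of uncorrelated stocks. There, at some prices, it cuts the weight of the stock that has just done best. An investor who rules out this behavior, and who wants a consistent path-independent portfolio, does best in the asymptotic worst case with the uniform prior and with no other.

One case is not settled. For four or more stocks and a metric that is not a resistance matrix, we have not determined the exact set of horizons at which the universal portfolio is mildly profit taking, or whether that set is an interval.
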